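# A Short Accuracy Proof for the Hadamard Encoding Based Frequency Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract** Frequent itemset mining under local differential privacy (LDP) needs frequency estimates from transactions of unequal lengths. Zhao et al. designed the oracle IHFO for this task and bounded its error with Bernstein's inequality. We give a short proof that cites no concentration inequality. Given the reported lengths, each user's contribution has a constant square, and one resulting identity yields both the exact variance and a Gaussian tail for every privacy budget. This recovers the published error rate for the relative frequency of any fixed item, when the budget is bounded and the failure probability is at most 1/2. Examples show that none of these conditions can be dropped. A bound for all items at once follows at a necessary logarithmic cost in the domain size.

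**Keywords** local differential privacy, frequency oracle, Hadamard encoding, error bound

## 1 Introduction

A frequency oracle (FO) lets an untrusted aggregator estimate how many users hold an item. Zhao et al. [1] introduced the Integrated-with-Hadamard-Transform-Based Frequency Oracle (IHFO) for users who hold sets of items, and built their mining protocol O-UISM on it. Their main accuracy theorem [1, Theorem 3] states that, with probability at least $1-\beta$, the error is

$$O\left(\frac{\sqrt{\sum_{i=1}^n l_i^2\,\ln(1/\beta)}}{n\varepsilon}\right),\tag{1}$$

where $\varepsilon$ is the privacy budget and $l_1,\dots,l_n$ are the reported lengths.

*Motivation and Challenges.* The proof in [1] establishes unbiasedness, estimates the range and variance of each summand, and inverts Bernstein's inequality asymptotically. That inequality is useful when a summand's variance is much smaller than its squared range. A summand of IHFO takes only two opposite values, which permits a more direct argument.

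The statement also needs care. It is printed for counts, with an unindexed maximum and no range for $\varepsilon$ or $\beta$. We read (1) as a bound on the relative frequency of an arbitrary fixed item, for $\varepsilon=O(1)$ and $\beta\le1/2$. Without any one of these conventions it is false (Proposition 1).

*Contribution.* Our results are the following.

- One short argument gives unbiasedness, the exact variance and an explicit tail bound, for all datasets and all $\varepsilon>0$, conditionally on the reported lengths. It implies (1) as read above, and a simultaneous bound for any fixed set of items.
- We derive the variance comparison of [1, Theorem 4] under the lower bound on the padding length that its original proof uses. We show that this bound cannot be omitted from the hypotheses.

*Roadmap.* Section 2 covers earlier proofs and notation, and Section 3 describes IHFO. Section 4 contains the analysis, with the main proof in Subsection 4.2. Section 5 concludes.

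## 2 Related Work and Preliminary

### 2.1 Related Work

IHFO descends from Warner's randomized response [2]. Its rule for perturbing one sampled coordinate appears in Nguyên et al. [3], whose analysis also proceeds through a variance estimate and Bernstein's inequality.

The shortest related proofs that we know treat one item per user. Bassily et al. [4, Section 3.2] compute the mean of each user's contribution and cite Hoeffding's inequality. Acharya and Sun [5, Theorem 3] treat Hadamard Response similarly, citing sub-Gaussian estimates. This route adapts to IHFO, and we take the per-user decomposition from it.

That route leaves the concentration step to Hoeffding's lemma [6], which has two standard proofs. One reduces to a two-point distribution by convexity, then computes and maximizes a second derivative. The other changes the measure and bounds the variance of a bounded variable [7, Lemma 2.2]. We replace either argument by the relation $M''=w^2M$, valid for the moment generating function $M$ of any $\{-w,w\}$-valued variable. Table 1 compares the routes.

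**Table 1.** Work Required After Computing the Mean

| Route | Tail bound | Variance |
|---|---|---|
| [1], following [3] | Range and variance estimates, Bernstein's inequality, inversion of a two-term bound | Computed beforehand |
| [4, 5], adapted to IHFO | Hoeffding's lemma, then Markov's inequality | Computed separately |
| This paper | Identity (7), integrated twice, then Markov's inequality | Identity (7) at $t=0$ |

We claim no new concentration inequality. The exponential moment method is classical [8], bounding the second derivative of the logarithm is Hoeffding's idea, and (7) is a compact form of the two-point case of his calculation. The saving over [1] is substantial. The saving over the Hoeffding route is more modest: the general lemma and the separate variance calculation both disappear.

### 2.2 Definition

There are $n$ users with fixed transactions $T_i\subseteq I$, where $I$ is finite. As in [1], $\hat f_v=|\{i:v\in T_i\}|$ is the true count of item $v$, and $f_v$ is its estimate.

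**Definition 1** ($\varepsilon$-LDP). *A randomized map $\Psi$ with finite range is $\varepsilon$-LDP if $\mathbb P[\Psi(T)=s]\le \mathrm e^\varepsilon\,\mathbb P[\Psi(U)=s]$ for all inputs $T,U$ and all outputs $s$.*

Let $\perp$ be a dummy item, $r=\lceil\log_2(|I|+1)\rceil$ and $d=2^r$. Identify the elements of $I\cup\{\perp\}$ with distinct vectors of $\mathbb F_2^r$. The Hadamard matrix $H[k,v]=(-1)^{k\cdot v}$ satisfies

$$\frac1d\sum_{k\in\mathbb F_2^r}H[k,x]\,H[k,v]=\mathbf 1[x=v].\tag{2}$$

Indeed, if $x=v$, every term is 1. Otherwise, flipping a fixed coordinate of $k$ at which $x$ and $v$ differ pairs the terms with opposite signs.

Throughout, $\varepsilon>0$ and

$$c=\frac{\mathrm e^\varepsilon+1}{\mathrm e^\varepsilon-1},\qquad\text{so that}\qquad 1<c\le1+\frac2\varepsilon .$$

## 3 Method for FO

We recall IHFO from [1, Algorithm 1]. Users act independently.

*Encoding.* User $i$ forms $T_i'$ by adding $\perp$ to $T_i$ with probability 1/2, or with probability 1 if $T_i$ is empty. Put $l_i=|T_i'|\ge1$ and $b_i[k]=\sum_{x\in T_i'}H[k,x]$.

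*Perturbation.* The user draws $k_i\in\mathbb F_2^r$ uniformly, and then a sign $z_i\in\{-1,1\}$ with

$$\mathbb P[z_i=1\mid T_i',k_i]=\frac1{\mathrm e^\varepsilon+1}+\frac{b_i[k_i]+l_i}{2cl_i}=\frac12+\frac{b_i[k_i]}{2cl_i}.\tag{3}$$

The report is $(l_i,k_i,z_i)$.

*Decoding.* For $v\in I$, the aggregator outputs

$$f_v=\sum_{i=1}^n X_i,\qquad X_i=c\,l_i\,z_i\,H[k_i,v].$$

## 4 Analysis

### 4.1 Privacy Guarantee

We include [1, Lemma 2] for completeness. The accuracy proof does not use it.

**Lemma 1.** *The map $T_i\mapsto(k_i,z_i)$ is $\varepsilon$-LDP.*

*Proof.* Since $|b_i[k]|\le l_i$, (3) places every output probability between $(1-1/c)/(2d)$ and $(1+1/c)/(2d)$. The ratio of these bounds is $(c+1)/(c-1)=\mathrm e^\varepsilon$. □

As in [1], this guarantee does not cover the reported length.

### 4.2 Accuracy Analysis

**Theorem 1** (Unbiasedness, Variance and Upper Bound). *Fix any dataset, $\varepsilon>0$ and $v\in I$. Condition on the reported lengths, and put $W=c^2\sum_i l_i^2$. Then*

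$$\mathbb E f_v=\hat f_v,\qquad \operatorname{Var}f_v=W-\hat f_v,\tag{4}$$

*and for every $\lambda>0$,*

$$\mathbb P\big[|f_v-\hat f_v|\ge\lambda\big]\le2\,\mathrm e^{-\lambda^2/(2W)}.\tag{5}$$

*Proof.* The conditioning fixes each $T_i'$ and leaves the users independent. By (3), $\mathbb E[cl_iz_i\mid k_i]=b_i[k_i]$. Hence (2) gives

$$\mathbb E X_i=\frac1d\sum_k b_i[k]\,H[k,v]=\mathbf 1[v\in T_i],\tag{6}$$

and so $\mathbb Ef_v=\hat f_v$.

Let $M_i(t)=\mathbb E\,\mathrm e^{tX_i}$. Because $X_i^2=c^2l_i^2$ is constant, $M_i''=c^2l_i^2M_i$. Therefore the function

$$\psi(t)=\ln\mathbb E\,\mathrm e^{t(f_v-\hat f_v)}=\sum_i\ln M_i(t)-t\hat f_v$$

satisfies

$$\psi''(t)=W-\sum_i\left(\frac{M_i'(t)}{M_i(t)}\right)^2.\tag{7}$$

At $t=0$, by (6), this reads $\operatorname{Var}f_v=W-\hat f_v$. For all real $t$ it gives $\psi''(t)\le W$. Since $\psi(0)=\psi'(0)=0$, we get $\psi(t)\le Wt^2/2$. Markov's inequality with $t=\lambda/W$ now gives, for either sign,

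$$\mathbb P[\pm(f_v-\hat f_v)\ge\lambda]\le \mathrm e^{\psi(\pm t)-t\lambda}\le \mathrm e^{-\lambda^2/(2W)}.\qquad\square$$

**Corollary 1.** *For any fixed nonempty $J\subseteq I$, any $\varepsilon>0$ and any $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$\max_{v\in J}\frac{|f_v-\hat f_v|}{n}\le\frac cn\sqrt{2\sum_i l_i^2\,\ln\frac{2|J|}\beta}.\tag{8}$$

*In particular, if $|J|=1$, $\varepsilon\le\varepsilon_0$ and $\beta\le1/2$, then (1) holds with the constant $2(2+\varepsilon_0)$.*

*Proof.* Put $\lambda^2=2W\ln(2|J|/\beta)$ in (5) and sum over $J$. The conclusion holds for every value of the lengths, and hence unconditionally. For the last claim, use $c\le(2+\varepsilon_0)/\varepsilon$ and $\ln(2/\beta)\le2\ln(1/\beta)$. □

This completes the proof of Theorems 2 and 3 of [1].

The second phase of O-UISM runs IHFO on a separate group of users, with the candidate itemsets as its domain. Conditionally on the grouping and the first phase, (8) therefore bounds the errors of all candidate frequencies within that group.

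### 4.3 Necessity of the Conditions

A logarithmic dependence on the domain size is known to be necessary for LDP histograms [9]. For IHFO, one dataset shows this directly and also accounts for our other conventions.

**Proposition 1.** *The last claim of Corollary 1 fails, whatever the constant in (1), after any one of these changes:*

1. *measuring the error in counts;*
2. *allowing all $\varepsilon>0$;*
3. *allowing all $\beta\in(0,1)$;*
4. *taking $J=I$.*

*Proof.* Let every transaction be empty. Then $l_i=1$, $\hat f_v=0$, and the expression inside (1) is $\sqrt{\ln(1/\beta)/n}/\varepsilon$.

For odd $n$, the estimate is $c$ times an odd integer, so $|f_v|\ge c>1$ surely. Letting $n\to\infty$ proves case 1. Taking $n=1$ and letting $\varepsilon\to\infty$ or $\beta\to1$ proves cases 2 and 3.

For case 4, take $|I|=2^{n+2}-1$, so that $r=n+2$. Each nonempty subfamily of $k_1,\dots,k_n$ sums to zero with probability $2^{-r}$. These vectors are thus linearly independent with probability greater than $3/4$. In that event, the conditions $H[k_i,v]=z_i$ are $n$ independent linear equations over $\mathbb F_2$. They have four solutions, of which at least three lie in $I$. Each of these items has $|f_v-\hat f_v|/n=c>1$, whereas (1) tends to zero as $n\to\infty$ with $\varepsilon$ fixed and $\beta=1/2$. □

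### 4.4 Variance Comparison

Theorem 4 of [1] compares IHFO with the padding-and-sampling oracle PSFO [10]. For a length distribution with mean $\mu>0$ and variance $\sigma^2$, and a padding length $l$, it uses the per-user expressions

$$V_{\rm IHFO}=c^2(\mu^2+\sigma^2),\qquad V_{\rm PSFO}=\frac{4\mathrm e^\varepsilon}{(\mathrm e^\varepsilon-1)^2}\,l^2 .$$

When the $l_i$ follow this distribution, the first expression is the mean of $W/n$. By (4), $W$ is an upper bound on the variance.

**Theorem 2.** *Put $x=\mathrm e^\varepsilon$ and $A=40x-(x+1)^2$. Suppose that $1<x<\sqrt{1440}$, that $l\ge\mu+\sqrt{10}\,\sigma$, and that*

$$\sigma>\frac{\sqrt{160x^2+A(x-1)^2}-4\sqrt{10}\,x}{A}\,\mu.\tag{9}$$

*Then $V_{\rm IHFO}<V_{\rm PSFO}$.*

*Proof.* The concave function $A=x(38-x)-1$ is positive at $1$ and at $37.95>\sqrt{1440}$, so $A>0$. Completing the square gives

$$\begin{aligned}A(x-1)^2(V_{\rm PSFO}-V_{\rm IHFO})&\ge A\left[4x(\mu+\sqrt{10}\,\sigma)^2-(x+1)^2(\mu^2+\sigma^2)\right]\\&=(A\sigma+4\sqrt{10}\,x\mu)^2-\left(160x^2+A(x-1)^2\right)\mu^2,\end{aligned}$$

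which is positive by (9). □

In [1], $l$ is the 90th percentile of the lengths, and $l\ge\mu+\sqrt{10}\,\sigma$ is attributed to Chebyshev's inequality. That inequality bounds the percentile from above, so the lower bound must be assumed.

The comparison can fail without it. Let $\varepsilon=\ln3$, and let the length be 1 with probability 0.95 and 2 otherwise. Then $\sigma/\mu>0.2$, while the coefficient in (9) is below 0.05, so (9) holds. The 90th percentile is $l=1$, however, and $V_{\rm IHFO}=4.6>3=V_{\rm PSFO}$.

## 5 Conclusions

Given the reported lengths, the accuracy of IHFO follows from two properties of a user's contribution: its mean is the membership indicator, and its square is constant. They give the exact variance and an explicit tail bound for every dataset and budget. The published rate follows for the relative frequency of a fixed item when $\varepsilon$ is bounded and $\beta\le1/2$. The published variance comparison holds under its stated conditions together with $l\ge\mu+\sqrt{10}\,\sigma$.
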